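# Piecewise Polynomial Regression Trees Are Optimal in Probability for Every Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression by piecewise polynomials on adaptively refined partitions, with no assumption on the distribution of the inputs. Binev, Cohen, Dahmen and DeVore showed that the high-probability analysis of piecewise constant trees breaks down in higher degree, and recovered it only for restricted input distributions. We remove the restriction. Thresholded least squares trees attain their rate, with probability $1-n^{-\beta}$, for every input distribution, once the maximal depth is increased by a constant factor. The increase is necessary. Pruned trees attain the minimax rate with no logarithmic factor, and both estimators can be updated on-line. A variant computable in nearly linear time has optimal exponential deviations, even if the outputs only have a bounded conditional second moment. The main idea is that a tree can cheaply isolate the few observations that mislead least squares.

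## 1 Introduction

Fitting simple models on the cells of an adaptive partition is among the oldest strategies in nonparametric regression [5, 10]. Binev, Cohen, Dahmen, DeVore and Temlyakov [2] gave a theory for it that requires nothing of the distribution of the inputs, called the *design*. Their estimator is piecewise constant, and retains the refinements whose empirical gain exceeds a threshold. It has three properties. It is universal, in that it adapts to unknown regularity. It is optimal in probability, up to a logarithm. Finally, it is on-line, since a new observation changes only one branch of the tree.

Constant fits cannot exploit smoothness beyond first order. The sequel [3] therefore turned to piecewise polynomials, and met an obstruction. For a general design, the least squares polynomial on a cell, even after clipping, can be inaccurate with substantial probability. Optimal bounds in probability were obtained only under conditions on the design, see also [4]. This left open whether the three properties can be achieved together in higher degree for every design.

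We show that they can, and that least squares need not be abandoned. With probability $1-e^{-t}$, the obstruction is caused by at most $3t$ observations. A tree of depth $J$ confines them to cells of the finest level using $3Jt$ more nodes, which is negligible at nonparametric rates. The algorithm does not have to identify these observations, because it competes with all subtrees at once. We combine this argument with a comparison of empirical and population norms that holds for every design and contains no factor $\ln n$.

Section 2 states the problem and Section 3 describes the estimators. Section 4 introduces the regularity classes. The results are in Section 5 and their proofs in Section 6, with the supporting estimates in the Appendix.

## 2 Regression & accuracy in probability

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\mathcal X\times\mathbb R$, where $\mathcal X$ is a measurable space. Let $\rho$ be the law of $X$ and $f(x)=\mathbb E[Y\mid X=x]$. Except in Section 5.1, we assume that $|Y|\le M$ for a known $M$. We write

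$$\|g\|^2=\int g^2\,d\rho,\qquad \|g\|_n^2=\frac1n\sum_{i=1}^n g(X_i)^2,\qquad [u]_M=\max\{-M,\min\{u,M\}\},$$

and $n_G$ denotes the number of inputs in a set $G$.

Given $\beta>0$, we look for an estimator $\hat f$ such that

$$\mathbb P\big[\|\hat f-f\|^2>C\varepsilon_n\big]\le n^{-\beta},\tag{1}$$

where $\varepsilon_n$ is the rate corresponding to the unknown regularity of $f$, and $C$ does not depend on $n$ or on the design.

**Remark 1 (Why degree zero is special).** The best constant approximation of $f$ on a cell is bounded by $M$, so its empirical error concentrates. The best polynomial approximation can be arbitrarily large on a set of small measure. For its empirical error, Markov's inequality cannot in general be improved.

## 3 Least squares trees

### 3.1 Partition trees and subtrees

**Definition 2.** A partition tree of arity $a\ge2$ is a sequence of measurable partitions $\Lambda_0=\{\mathcal X\},\Lambda_1,\dots$ in which each $I\in\Lambda_j$ is the union of a family $\mathcal C(I)\subset\Lambda_{j+1}$ of at most $a$ children. The cells of $\Lambda_j$ are the nodes of depth $j$. A subtree $\mathcal T$ is a finite set of nodes that contains the root and is closed under taking parents. Its outer leaves $\Lambda(\mathcal T)$ are the nodes outside $\mathcal T$ whose parent is in $\mathcal T$.

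The outer leaves partition $\mathcal X$, and $\#\Lambda(\mathcal T)\le a\,\#\mathcal T$. For $J\ge1$, let $\mathfrak T_J$ be the family of subtrees whose nodes have depth less than $J$. It is closed under unions and intersections.

Fix a $q$-dimensional space $V$ of bounded measurable functions on $\mathcal X$, for instance the polynomials of degree at most $k$ on a cube. Let $S_{\mathcal T}$ be the space of functions that agree with an element of $V$ on each cell of $\Lambda(\mathcal T)$. These spaces increase with $\mathcal T$. The approximation error is

$$\mathcal E(\mathcal T)=\min_{g\in S_{\mathcal T}}\|f-g\|^2,$$

and $\mathcal E_j$ denotes the same quantity for the uniform partition $\Lambda_j$.

### 3.2 Thresholding and pruning

For each cell $I$, let $\hat p_I\in V$ be any minimizer of $\frac1n\sum_{X_i\in I}(Y_i-p(X_i))^2$, and let $\hat R_I$ be the minimum. The gain from refining $I$ is

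$$\hat\epsilon_I^{\,2}=\hat R_I-\sum_{K\in\mathcal C(I)}\hat R_K\ \ge 0.$$

Every subtree defines a fit and its clipped version,

$$\hat g_{\mathcal T}=\sum_{I\in\Lambda(\mathcal T)}\hat p_I\mathbf 1_I,\qquad \hat f_{\mathcal T}=[\hat g_{\mathcal T}]_M.$$

Only the final fit is clipped, not the gains. Set

$$\nu=128\,aq\,(7+\ln 2q)\,\frac{M^2}{n}.$$

We consider two rules for selecting $\hat{\mathcal T}\in\mathfrak T_J$.

- **Thresholding.** Let $\lambda=4\nu J$. Take the smallest subtree containing all nodes of depth less than $J$ with $\hat\epsilon_I^{\,2}\ge\lambda$.
- **Pruning.** Let $\lambda=4\nu$. Take a minimizer over $\mathfrak T_J$ of $\sum_{I\in\Lambda(\mathcal T)}\hat R_I+\lambda\,\#\mathcal T$.

In both cases the estimator is $\hat f=\hat f_{\hat{\mathcal T}}$. Ties are broken in any measurable way.

**Remark 3 (On-line computation).** We count arithmetic operations, treat $a$ and $q$ as constants, and give unit cost to evaluating a basis of $V$ and to finding the child that contains a point. Each occupied cell stores the sums defining its least squares problem, and a new observation changes them in $J+1$ cells. For fixed $J$, the product $n\lambda$ does not depend on $n$. Hence the thresholding decisions, and the values of the pruning recursion
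$$v_I=\min\Big\{n\hat R_I,\ n\lambda+\sum_{K\in\mathcal C(I)}v_K\Big\},$$
change only on that branch. An update costs $O(J)$. If $J$ grows proportionally to $\ln n$, rebuilding the tree whenever $J$ increases gives amortized cost $O(\ln n)$.

### 3.3 Comparison with related topics

**Tree thresholding.** The first rule is the one introduced in [2] for constants, whose extension to polynomials is the subject of [3, 4]. Liao, Maggioni and Vigogna [14] analyze a version on manifolds, under regularity assumptions on the cells and the design. Two of our steps, bounding the size of a thresholded tree through its depth and conditioning on cell counts, are also used in [6] for vector quantization.

**Complexity penalties.** The second rule is cost-complexity pruning [5, 10]. Polynomial leaves on a lattice design are studied in [7]. For arbitrary random designs, penalized least squares has adaptive bounds in expectation, with a logarithmic loss [13], [11, Chapters 11–12]. The same covering arguments give bounds in probability, with the same loss, if one minimizes the empirical risk over *clipped* polynomials. That is a nonconvex problem on every cell. Generic confidence boosting by sample splitting, as in [12], reaches confidence $1-e^{-t}$ at the price of replacing $n$ by $n/t$.

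**Distribution-free linear regression.** For a single linear space, Mourtada, Vaškevičius and Zhivotovskiy [16] remove the logarithm from the bound in expectation for clipped least squares, and show that its deviations are poor. They also give an estimator with nearly optimal deviations under a second moment condition, but it is not computationally efficient. Their bound has leading constant one and a better dependence on $q$ than ours. Our concern is adaptation over partitions in nearly linear time.

**Stability of least squares.** Matrix Chernoff bounds compare empirical and population norms when the leverage function is bounded [8]. We avoid that assumption by reweighting a small part of the design, following an idea for finite matrices from [9]. The weights appear only in the proof.

## 4 General assumptions and the Hölder setting

Our oracle inequalities need no regularity. To derive rates from them we use the following condition.

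**Assumption 4.** There are $A,\gamma,s>0$ such that, for all integers $j,N\ge1$,

$$\mathcal E_j\le A^2a^{-2\gamma j},\qquad \min_{\#\mathcal T\le N}\mathcal E(\mathcal T)\le A^2N^{-2s}.$$

The exponent $s$ determines the rate, while $\gamma$ may be arbitrarily small.

The assumption covers the classes $\mathcal A^\gamma\cap\mathcal B^s$ of [2, 3]. The first inequality defines $\mathcal A^\gamma$. The class $\mathcal B^s$ requires the subtree $\mathcal T_\eta$, generated by the nodes with population gain at least $\eta^2$, to have $O(\eta^{-p})$ nodes as $\eta\to0$, where $p=2/(2s+1)$. Summing the omitted gains over dyadic thresholds gives

$$\mathcal E(\mathcal T_\eta)\le\sum_{i\ge0}4^{-i}\eta^2\,\#\mathcal T_{2^{-i-1}\eta}=O(\eta^{2-p}),$$

and the second inequality follows because $2-p=2sp$.

For example, take dyadic cubes in $[0,1)^d$ and polynomials of degree at most $k$. If $f$ is Hölder of order $\alpha\le k+1$, Taylor's formula gives Assumption 4 with $\gamma=s=\alpha/d$ for every design. If the support of $\rho$ meets only $O(2^{jd'})$ cubes of depth $j$, for some $d'>0$, one may take $s=\alpha/d'$.

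## 5 Main results

Our first result is an oracle inequality. The effect of the finest level is measured by

$$r_J(t)=\min\big\{e^t\mathcal E_J,\ M^2t\mu_J\big\},\qquad \mu_J=\max_{I\in\Lambda_J}\rho(I).$$

**Theorem 5.** *Let $\hat f$ be the thresholded or the pruned estimator. For every distribution with $|Y|\le M$ and every $t\ge1$, with probability at least $1-4e^{-t}$,*

$$\|\hat f-f\|^2\le200\min_{\mathcal T\in\mathfrak T_J}\big\{\mathcal E(\mathcal T)+\lambda\,\#\mathcal T\big\}+200\,\lambda Jt+402\,r_J(t).$$

A suitable choice of depth now answers the question in the introduction.

**Corollary 6.** *Let $\beta>0$, $n\ge2$ and $J=\lceil(\beta+1)\ln n/(2\gamma\ln a)\rceil$. Under Assumption 4, bound (1) holds with*

$$\varepsilon_n=\Big(\frac{\ln n}{n}\Big)^{\frac{2s}{2s+1}}\ \text{ for thresholding},\qquad \varepsilon_n=n^{-\frac{2s}{2s+1}}\ \text{ for pruning}.$$

*The constant $C$ depends only on $a,q,M,A,\beta,\gamma,s$. For pruning, the same conclusion holds with $J=\lceil\ln^2n\rceil$, which requires no knowledge of $\beta$ or $\gamma$.*

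The first rate is the one proved in [2] for constants, and in [3] for polynomials under conditions on the design. In the Hölder setting the second rate is $n^{-2\alpha/(2\alpha+d)}$, which is minimax optimal already for the uniform design [18].

There is no conflict with the negative result of [3], which concerns least squares on a cell that is not refined further. An example of that kind, placed in a finest cell, shows that the term $e^t\mathcal E_J$ is unavoidable.

**Proposition 7.** *Take dyadic intervals in $[0,1)$, affine functions and $M=1$. Let $n\ge2$, $J\ge1$ and $\delta,\eta\in(0,1]$. There is a distribution such that:*

1. *all approximation errors are at most $9\delta\eta^2$;*
2. *$\mathcal E(\mathcal T)=0$ for some $\mathcal T\in\mathfrak T_{J+1}$ with $J+1$ nodes;*
3. *with probability at least $\delta/2$, every $\mathcal T\in\mathfrak T_J$ has $\|\hat f_{\mathcal T}-f\|^2\ge\eta^2/16$.*

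In this setting, let $J=J_n=O(\ln n)$. Then (1) holds uniformly under Assumption 4, with the rates of Corollary 6, if and only if

$$2^{-2\gamma J_n}=O(n^{-\beta}\varepsilon_n).\tag{2}$$

Thus the depth must be tuned to the confidence as well as to the accuracy.

### 5.1 Exponential deviations and heavy tails

A more elaborate estimator removes both $r_J(t)$ and the factor $J$ from the deviation term. It also lets us replace boundedness by

$$\mathbb E[Y^2\mid X]\le M^2.\tag{3}$$

We use two independent samples of size $n$. The first produces local fits through a tournament, in the spirit of [12, 15]. The second selects among them with truncated comparisons as in [1], organized over the tree as in Sart [17].

**Local fits.** The *labels* are the numbers $B=8,16,32,\dots$, up to the first one exceeding $n$. For a cell $I$ and a label $B$, set $g_{I,B}=0$ if $n_I<2B$. Otherwise, take the observations of the first sample that fall in $I$, in their original order, and form $B$ training blocks and $B$ test blocks of size $b=\lfloor n_I/(2B)\rfloor$. Index both families modulo $B$.

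Let $h_i$ be the clipped least squares fit on training block $i$. Say that $i$ *beats* $j$ if the squared loss of $h_i$ on test block $i+j$ is at most that of $h_j$. In particular, $i$ beats itself. Draw indices uniformly at random until one, say $i$, beats at least $B/4$ indices, and set $g_{I,B}=h_i$. The draws for different cells and labels are independent.

**Selection.** A labelled tree $\omega$ consists of $\mathcal T_\omega\in\mathfrak T_J$ and a label $B_I$ for each outer leaf. Put

$$g_\omega=\sum_Ig_{I,B_I}\mathbf 1_I,\qquad|\omega|=2a\,\#\mathcal T_\omega+\sum_IB_I.$$

With $(X_i',Y_i')$ denoting the second sample, define

$$\Psi(\omega,\omega')=\sum_{i=1}^n\left[\frac{(Y_i'-g_\omega(X_i'))^2-(Y_i'-g_{\omega'}(X_i'))^2}{64M^2}\right]_1,$$

$$\Gamma(\omega)=\kappa|\omega|+\max_{\omega':\,\mathcal T_{\omega'}\supset\mathcal T_\omega}\big\{\Psi(\omega,\omega')-|\omega'|\big\}.$$

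The estimator is $\tilde f=g_{\tilde\omega}$, where $\tilde\omega$ minimizes $\Gamma$.

**Theorem 8.** *There are $\kappa$ and $C$, depending only on $a$ and $q$, such that for every distribution satisfying (3) and every $t>0$, with probability at least $1-2e^{-t}$,*

$$\|\tilde f-f\|^2\le C\min_{\mathcal T\in\mathfrak T_J}\Big\{\mathcal E(\mathcal T)+\frac{M^2(\#\mathcal T+t)}{n}\Big\}.$$

*On every data set, $\tilde f$ can be computed with $O(nJ^2\ln^2 (2n))$ operations in expectation.*

The estimator does not depend on $t$. The term $M^2t/n$ is necessary when $V$ contains the constants. Indeed, put masses $1-p$ and $p$ on points in different cells of $\Lambda_1$, with outputs $0$ and $\pm M$. All approximation errors vanish, and the second point is unseen with probability $(1-p)^{2n}$. For one of the two signs, any estimator therefore has squared error at least $pM^2$ with probability at least $(1-p)^{2n}/2$.

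## 6 Proofs

We give the main steps here. The propositions they use are proved in Appendix A.

**Proof of Theorem 5.** Let $\mathcal T$ attain the minimum. Write $\mathcal E=\mathcal E(\mathcal T)$, $r=r_J(t)$, $m=\#\mathcal T+Jt$ and $\hat g=\hat g_{\hat{\mathcal T}}$. The events of Propositions 11, 12 and 14 hold together with probability at least $1-4e^{-t}$, and we work on their intersection.

Let $\mathcal T'$ and $g\in S_{\mathcal T'}$ be given by Proposition 11, and put $N=\#\mathcal T'$. Then $N\le3m$ and $N+t\le4m$. Clipping is 1-Lipschitz and $|f|\le M$, so

$$\|\hat f-f\|^2\le2\underbrace{\|g-f\|^2}_{\mathrm A}+2\underbrace{\int\min\{(\hat g-g)^2,4M^2\}\,d\rho}_{\mathrm B}.$$

A) By Proposition 11, $\mathrm A\le\mathcal E+3r$ and $\|f-g\|_n^2\le3\mathcal E+6r+\nu m$.

B) The function $\hat g-g$ belongs to $S_{\mathcal U}$, where $\mathcal U=\hat{\mathcal T}\cup\mathcal T'$. Propositions 14 and 12 are uniform over subtrees and functions, so they apply to these data-dependent choices. They give

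$$\begin{aligned}\mathrm B&\le4\|\hat g-g\|_n^2+\nu(\#\mathcal U+t)\\&\le33\|f-g\|_n^2+34\nu(N+t)+8\lambda N\\&\le99\mathcal E+198r+(169\nu+24\lambda)m.\end{aligned}$$

Since $\nu\le\lambda/4$, we obtain $\|\hat f-f\|^2\le200\mathcal E+402r+133\lambda m$. ∎

**Proof of Corollary 6.** Take $t=\beta\ln n+\ln4$. For both choices of depth, $\mathcal E_J=O(n^{-\beta-1})$. Hence $r_J(t)=O(1/n)$. Also, $\lambda Jt=O(\ln^3n/n)$ in each of the stated cases.

Take the subtree given by Assumption 4 for $N=\lceil\lambda^{-1/(2s+1)}\rceil$, and delete its nodes of depth at least $J$. Each resulting outer leaf is an old outer leaf or a cell of $\Lambda_J$. So the minimum in Theorem 5 is at most

$$A^2N^{-2s}+\mathcal E_J+\lambda N\le(A^2+1)\lambda^{\frac{2s}{2s+1}}+\mathcal E_J+\lambda.$$

Finally, $\lambda$ has order $\ln n/n$ for thresholding and $1/n$ for pruning, and $\ln^3n/n=O(\varepsilon_n)$. ∎

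**Proof of Proposition 7 and of (2).** Let $L=3\sqrt n$ and use the coordinate $u$ defined by $x=2^{-J}(1/4+u/(2L))$. The points $u=\pm1$ lie in the left half of $[0,2^{-J})$, and $u=L$ lies in its right half. Give $u=L$ mass $\delta/n$ and output $0$. Divide the remaining mass equally between $u=\pm1$, with outputs $\pm\eta$.

The affine function $\eta u$ has squared error $9\delta\eta^2$. Refining $[0,2^{-J})$ and its ancestors gives error zero. This proves the first two claims.

The point $u=L$ is observed with probability at least $1-e^{-\delta}\ge\delta/2$. For any $\mathcal T\in\mathfrak T_J$, the three points share an outer leaf. The fitted values there are an orthogonal projection of the outputs, so on this event the fit satisfies $\hat p(L)^2\le n\eta^2$. If both $\hat p(1)\ge\eta/2$ and $\hat p(-1)\le-\eta/2$, then $\hat p(L)\ge L\eta/2>\sqrt n\,\eta$, a contradiction. Thus the clipped fit errs by at least $\eta/2$ at a point of mass at least $1/4$. This proves the third claim.

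If (2) holds, the proof of Corollary 6 applies with $r_J(t)=O(\varepsilon_n)$. If (2) fails, fix any $C$ and take $\eta^2=32C\varepsilon_n$ and $\delta=4n^{-\beta}$. For infinitely many $n$ we have $\delta,\eta\le1$ and

$$9\delta\eta^2\le A^2\min\{2^{-2\gamma J_n},J_n^{-2s}\}.$$

For these $n$, the distribution satisfies Assumption 4 and violates (1). ∎

**Proof of Theorem 8.** Write $\ell(\omega)=n\|g_\omega-f\|^2/(128M^2)$. Condition on the local fits. The inequality $e^{[x]_1}\le1+x+x^2$ holds for all real $x$. Together with Lemma 18(c), it gives

$$\mathbb E\,e^{\Psi(\omega,\omega')}\le e^{3\ell(\omega)-\ell(\omega')}.$$

Since $\sum_Be^{-B}\le1$, Lemma 9 gives $\sum_\omega e^{-|\omega|}\le1$. By a union bound, with probability at least $1-e^{-t}$, all pairs satisfy

$$\Psi(\omega,\omega')\le3\ell(\omega)-\ell(\omega')+|\omega|+|\omega'|+t.\tag{4}$$

We also work on the event of Proposition 16, which provides a constant $c_2$ and labelled trees $\omega_{\mathcal T}$. Set $\kappa=3c_2+1$. Fix $\mathcal T\in\mathfrak T_J$ and put $\Delta=n\mathcal E(\mathcal T)/M^2+\#\mathcal T+t$. By (4),

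$$\Gamma(\tilde\omega)\le\Gamma(\omega_{\mathcal T})\le3\ell(\omega_{\mathcal T})+(\kappa+1)|\omega_{\mathcal T}|+t\le(\kappa+3)c_2\Delta+t.$$

For a lower bound, take $\omega'=\omega_{\mathcal T\cup\mathcal T_{\tilde\omega}}$. Refinement does not increase the approximation error, so $\ell(\omega')+|\omega'|\le c_2(\Delta+|\tilde\omega|)$. Since $\Psi$ is antisymmetric, (4) applied to $(\omega',\tilde\omega)$ yields

$$\Gamma(\tilde\omega)\ge\ell(\tilde\omega)-3\ell(\omega')-2|\omega'|+(\kappa-1)|\tilde\omega|-t\ge\ell(\tilde\omega)-3c_2\Delta-t.$$

Hence $\ell(\tilde\omega)\le(\kappa+6)c_2\Delta+2t$, which is the stated bound.

We turn to the cost. Suppose that exactly $m\ge1$ indices of a tournament beat fewer than $B/4$ indices. Of any two indices at least one beats the other, so one of these $m$ beats at least $m/2$ of them. Thus $m<B/2$, and at most two draws are needed on average. Fitting the blocks and checking a draw each cost $O(n_I)$. All local fits therefore cost $O(nJ\ln(2n))$ in expectation.

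For a cell $I$, a label $B$ and a node $K$ at or below $I$, let $\Psi_K(B')$ be the sum defining $\Psi$, restricted to $X_i'\in K$, for the pair $g_{I,B},g_{K,B'}$. Compute from the bottom up

$$v_K=\max\Big\{\max_{B'}\big(\Psi_K(B')-B'\big),\ -2a+\sum_{K'\in\mathcal C(K)}v_{K'}\Big\},$$

omitting the second option at depth $J$. Write $v(I,B)$ for the value at $K=I$. Then

$$\Gamma(\omega)=2a(\kappa-1)\,\#\mathcal T_\omega+\sum_{I\in\Lambda(\mathcal T_\omega)}\big(v(I,B_I)+\kappa B_I\big),$$

which a second bottom-up recursion minimizes. In both recursions, a cell containing no $X_i'$ is best left unrefined, with label 8. Each $X_i'$ lies in $O(J^2)$ pairs of nested cells, and each pair of cells has $O(\ln^2(2n))$ pairs of labels. This gives the total cost. ∎

## 7 Conclusions

Piecewise polynomial least squares trees are universal, on-line and optimal in probability for every design, up to a logarithm for thresholding and up to a constant for pruning. The known failure of least squares can be confined to the finest level, and condition (2) says how deep that level must be.

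We have not optimized the constants, and our estimators use the bound $M$. We do not know whether leading constant one can be achieved at the same computational cost. Trees that may choose among several splits of a cell also remain to be treated, since our proofs use that the common refinement of two subtrees has at most the sum of their sizes.

## A Further proofs

### A.1 Technical results

**Lemma 9.** *We have $\sum_{\mathcal T}e^{-2a\#\mathcal T}\le1$. Consequently, if $\mathbb Ee^{Z_{\mathcal T}}\le e^{c\#\mathcal T}$ for each subtree in some family, then with probability at least $1-e^{-t}$ all of them satisfy $Z_{\mathcal T}\le(c+2a)\#\mathcal T+t$.*

*Proof.* A subtree with $N$ nodes is determined by listing, in breadth-first order, which children of each node it contains. So there are at most $2^{aN}$ such subtrees, and $\sum_{N\ge1}(2/e^2)^{aN}\le1$. The second claim follows from Markov's inequality and a union bound. ∎

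The next lemma controls the cells that receive too few observations. Set $W_I=(n\rho(I)/2-n_I)_+$, so that

$$n\rho(I)\le2n_I+2W_I.\tag{5}$$

**Lemma 10.** *For a fixed finite partition $\Lambda$, we have $\mathbb E\exp\big(\sum_{I\in\Lambda}W_I\big)\le2^{\#\Lambda}$.*

*Proof.* The sum is the maximum of $n\rho(G)/2-n_G$ over the $2^{\#\Lambda}$ unions $G$ of cells. For each of them,
$$\mathbb Ee^{-n_G}=\big(1-(1-e^{-1})\rho(G)\big)^n\le e^{-n\rho(G)/2}.\qquad∎$$

When $\rho(I)>0$, write $\rho_I=\rho(\cdot\mid I)$, and let $\|\cdot\|_I$ be the norm of $L^2(\rho_I)$. Given which cell of a fixed partition contains each $X_i$, the observations are independent, and those in $I$ follow the law of $(X,Y)$ given $X\in I$. We call this *conditioning on memberships*. Cells of measure zero contribute no error.

### A.2 Isolating the misleading observations

**Proposition 11.** *Fix $\mathcal T\in\mathfrak T_J$ and $t\ge1$, and put $r=r_J(t)$. With probability at least $1-2e^{-t}$, there are $\mathcal T'\in\mathfrak T_J$ and $g\in S_{\mathcal T'}$ such that*

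$$\#\mathcal T'\le\#\mathcal T+3Jt,\qquad\|f-g\|^2\le\mathcal E(\mathcal T)+3r,\qquad\|f-g\|_n^2\le3\mathcal E(\mathcal T)+6r+\nu Jt.$$

*Proof.* Let $g_0\in S_{\mathcal T}$ attain $\mathcal E=\mathcal E(\mathcal T)$. If $\mathcal E>0$, define

$$U_i=\min\Big\{1,\frac{t\,(f-g_0)^2(X_i)}{n\mathcal E}\Big\},\qquad O=\{i:U_i=1\}.$$

We have $\sum_i\mathbb EU_i\le t$. By Lemma 18(a), $\sum_iU_i\le3t$ with probability at least $1-e^{-t}$, and then

$$\#O\le3t,\qquad\frac1n\sum_{i\notin O}(f-g_0)^2(X_i)\le3\mathcal E.\tag{6}$$

If $\mathcal E=0$, then (6) holds almost surely with $O=\emptyset$.

Let $G$ be the union of the cells of $\Lambda_J$ that contain some $X_i$ with $i\in O$. Obtain $\mathcal T'$ by adding to $\mathcal T$ the $J$ strict ancestors of each such cell. These cells are outer leaves of $\mathcal T'$. We may therefore replace $g_0$ on each of them by any element of $V$ and remain in $S_{\mathcal T'}$. There are two cases, and which one applies does not depend on the data.

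*Case $r=e^t\mathcal E_J$.* Let $g_J$ attain $\mathcal E_J$, and put $g=g_0\mathbf 1_{G^c}+g_J\mathbf 1_G$. Then $\|f-g\|^2\le\mathcal E+\mathcal E_J$. By (6), $\|f-g\|_n^2\le3\mathcal E+\|f-g_J\|_n^2$. By Markov's inequality, the last term exceeds $r$ with probability at most $e^{-t}$.

*Case $r=M^2t\mu_J$.* Put $g=g_0\mathbf 1_{G^c}$. Then $\|f-g\|^2\le\mathcal E+3r$ and $\|f-g\|_n^2\le3\mathcal E+M^2n_G/n$. There are at most $a^{3Jt}$ nonempty unions $G'$ of at most $3t$ cells of $\Lambda_J$. Each has $\mathbb Ee^{n_{G'}}\le e^{6nt\mu_J}$, by Lemma 18(a). So, with probability at least $1-e^{-t}$, all of them satisfy
$$n_{G'}\le6nt\mu_J+3Jt\ln a+t.$$
In particular, $M^2n_G/n\le6r+\nu Jt$. ∎

### A.3 Selecting the subtree

**Proposition 12.** *For either rule, with probability at least $1-e^{-t}$, every $\mathcal T'\in\mathfrak T_J$ and every $g\in S_{\mathcal T'}$ satisfy, with $N=\#\mathcal T'$,*

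$$\|\hat g_{\hat{\mathcal T}}-g\|_n^2\le8\|f-g\|_n^2+8\nu(N+t)+2\lambda N,$$

$$\nu\big(\#(\hat{\mathcal T}\cup\mathcal T')+t\big)\le\|f-g\|_n^2+2\nu(N+t).$$

*Proof.* Identify functions with their values at the inputs, and give $\mathbb R^n$ the norm $\|\cdot\|_n$. Let $y=(Y_i)_i$ and $\xi=y-f$. Put $E_I=\{p\mathbf 1_I:p\in V\}\subset\mathbb R^n$. Let $F_I$ be the orthogonal complement of $E_I$ in $\bigoplus_{K\in\mathcal C(I)}E_K$, and let $Q_I$ be the orthogonal projection onto $F_I$. Adding one node at a time gives the orthogonal decomposition

$$\bigoplus_{I\in\Lambda(\mathcal T)}E_I=E_{\mathcal X}\oplus\bigoplus_{I\in\mathcal T}F_I.$$

Denote by $\Pi_{\mathcal T}$ the projection onto this space. Then $\hat g_{\mathcal T}=\Pi_{\mathcal T}y$ and $\hat\epsilon_I=\|Q_Iy\|_n$. Moreover, $Q_Ig=0$ whenever $g\in S_{\mathcal T'}$ and $I\notin\mathcal T'$.

The rank of $\Pi_{\mathcal T}$ is at most $aq\,\#\mathcal T$. Apply Lemma 18(b) conditionally on the inputs, and then Lemma 9. With probability at least $1-e^{-t}$, all subtrees satisfy

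$$\|\Pi_{\mathcal T}\xi\|_n^2\le\frac{4M^2}{n}(3aq\,\#\mathcal T+t)\le\nu(\#\mathcal T+t).\tag{7}$$

Let $k=\#(\hat{\mathcal T}\setminus\mathcal T')$. We claim that both rules satisfy

$$\sum_{I\in\mathcal T'\setminus\hat{\mathcal T}}\hat\epsilon_I^{\,2}\le\lambda N,\qquad\sum_{I\in\hat{\mathcal T}\setminus\mathcal T'}\hat\epsilon_I^{\,2}\ge4\nu k.\tag{8}$$

The pruned tree maximizes $\sum_{I\in\mathcal T}(\hat\epsilon_I^{\,2}-\lambda)$. Comparing it with $\hat{\mathcal T}\cup\mathcal T'$ and with $\hat{\mathcal T}\cap\mathcal T'$ gives (8).

For thresholding, the first inequality holds because each of its terms is below $\lambda$. Each node of $\hat{\mathcal T}\setminus\mathcal T'$ lies at or above a node of $\hat{\mathcal T}$ with gain at least $\lambda$. That node is also outside $\mathcal T'$, since $\mathcal T'$ is closed under taking parents. Each such node accounts for at most $J$ nodes of $\hat{\mathcal T}$. So there are at least $k/J$ of them, and their total gain is at least $\lambda k/J=4\nu k$.

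Now put $\mathcal U=\hat{\mathcal T}\cup\mathcal T'$ and $D=\|\Pi_{\mathcal U}(y-g)\|_n^2$. By (8) and (7),

$$4\nu k\le\sum_{I\in\hat{\mathcal T}\setminus\mathcal T'}\|Q_I(y-g)\|_n^2\le D\le2\|f-g\|_n^2+2\nu(N+k+t).$$

Since $2\nu k\le D/2$, it follows that $4\nu k\le D\le4\|f-g\|_n^2+4\nu(N+t)$. As $\#\mathcal U=N+k$, this proves the second assertion. Finally,

$$\hat g_{\hat{\mathcal T}}-g=\Pi_{\mathcal U}(y-g)-\sum_{I\in\mathcal T'\setminus\hat{\mathcal T}}Q_Iy.$$

By (8), its squared norm is at most $2D+2\lambda N$, which proves the first assertion. ∎

### A.4 From the empirical norm to the population norm

In the next lemma only the population side is truncated.

**Lemma 13.** *Let $Z_1,\dots,Z_m$ be independent with an arbitrary law $\pi$ on $\mathcal X$, and let $u>0$. With probability at least $1-e^{-u}$, all $p\in V$ satisfy*

$$m\int\min\{p^2,4M^2\}\,d\pi\le2\sum_{i=1}^mp(Z_i)^2+64M^2q\,(\ln2q+u).\tag{9}$$

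*Proof.* Put $L=m/(16(\ln2q+u))$. If $L\le1$, the claim follows because the left side is at most $4M^2m$. Assume $L>1$.

Let $\phi:\mathcal X\to\mathbb R^q$ list a basis of $V$, and fix $\tau>0$. For a positive definite matrix $\Sigma$, define

$$w_\Sigma(x)=\frac{L}{\max\{L,\ \phi(x)^\top\Sigma^{-1}\phi(x)\}},\qquad F(\Sigma)=\tau\,\mathrm{Id}+\int w_\Sigma\,\phi\phi^\top d\pi.$$

The map $F$ is continuous and sends the compact convex set $\{\tau\,\mathrm{Id}\preceq\Sigma\preceq\tau\,\mathrm{Id}+\int\phi\phi^\top d\pi\}$ into itself. By Brouwer's theorem it has a fixed point $\Sigma$. Write $w=w_\Sigma$. Then

$$\int w\,\phi^\top\Sigma^{-1}\phi\,d\pi=\operatorname{tr}\big(\Sigma^{-1}(\Sigma-\tau\,\mathrm{Id})\big)\le q.$$

The integrand equals $L$ wherever $w<1$, so $\pi(w<1)\le q/L$. Thus, for $p=\theta^\top\phi$,

$$\int\min\{p^2,4M^2\}\,d\pi\le\theta^\top\Sigma\theta+4M^2q/L.\tag{10}$$

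The matrices $\Sigma^{-1/2}\big(\tau\,\mathrm{Id}+w(Z_i)\phi(Z_i)\phi(Z_i)^\top\big)\Sigma^{-1/2}$ are independent and positive semidefinite. They have mean $\mathrm{Id}$ and norm at most $1+L\le2L$. By Proposition 17 and $w\le1$, outside an event of probability at most $qe^{-m/(16L)}\le e^{-u}$,

$$m\,\theta^\top\Sigma\theta\le2\sum_ip(Z_i)^2+2m\tau|\theta|^2\qquad\text{for all }\theta.$$

Let $\Omega_\tau$ be the event that (9) holds for all $\theta$ with $2m\tau|\theta|^2$ added on the right. By (10), $\mathbb P[\Omega_\tau]\ge1-e^{-u}$. These events decrease as $\tau\downarrow0$, and (9) holds on their intersection. ∎

**Proposition 14.** *With probability at least $1-e^{-t}$, every subtree $\mathcal T$ and every $h\in S_{\mathcal T}$ satisfy*

$$\int\min\{h^2,4M^2\}\,d\rho\le4\|h\|_n^2+\nu(\#\mathcal T+t).$$

*Proof.* Fix $\mathcal T$ and condition on memberships in $\Lambda(\mathcal T)$. Let $U_I$ be the least $u\ge0$ such that (9) holds for all $p\in V$, with $\pi=\rho_I$ and the inputs in $I$. Set $U_I=0$ if $\rho(I)=0$. These variables are conditionally independent. By Lemma 13 their conditional tails are at most $e^{-u}$, so the conditional mean of $e^{U_I/2}$ is at most 2. With Lemma 10, this gives

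$$\mathbb E\exp\Big(\frac12\sum_{I\in\Lambda(\mathcal T)}(U_I+W_I)\Big)\le4^{a\#\mathcal T}.$$

By Lemma 9, with probability at least $1-e^{-t}$, every subtree has $\sum_I(U_I+W_I)\le7a\,\#\mathcal T+2t$. On each outer leaf, (5) and (9) give

$$n\int_I\min\{h^2,4M^2\}\,d\rho\le4\sum_{X_i\in I}h(X_i)^2+128M^2q\,(\ln2q+U_I+W_I).$$

Summing over the outer leaves and using the definition of $\nu$ completes the proof. ∎

### A.5 The local tournaments

Here we assume only (3). For $\rho(I)>0$, put $z_I=\min_{p\in V}\|f-p\|_I^2$, so that $\mathcal E(\mathcal T)=\sum_{I\in\Lambda(\mathcal T)}\rho(I)z_I$.

**Lemma 15.** *There is $c_1\ge2$, depending only on $q$, such that for each label $B$, conditionally on memberships and with probability at least $1-e^{-B}$,*

$$\|g_{I,B}-f\|_I^2\le c_1\big(z_I+M^2B/n_I\big).\tag{11}$$

*The right side is infinite if $n_I=0$.*

*Proof.* If $n_I<2B$, the left side is at most $M^2$ and (11) always holds. Otherwise the block size satisfies $b\ge n_I/(4B)$. Fix $\delta=\frac12(2e^2)^{-8}$.

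Let $p^*$ attain $z_I$, and let $\hat p$ be the unclipped fit on training block $j$. On that block, $\hat p-p^*$ is the projection of $Y-p^*(X)$ onto a space of dimension at most $q$. The noise is conditionally centered with variance at most $M^2$, so the mean square of $\hat p-p^*$ on the block has expectation at most $z_I+qM^2/b$. Also,

$$\|h_j-f\|_I^2\le2\int\min\{(\hat p-p^*)^2,4M^2\}\,d\rho_I+2z_I.$$

By Markov's inequality and Lemma 13, there is $c_0=c_0(q)\ge1$ such that, with probability at least $1-\delta$,

$$\|h_j-f\|_I^2\le R:=c_0(z_I+M^2/b).$$

Fix $i$, condition on training block $i$, and suppose that $H=\|h_i-f\|_I^2>256R/\delta$. If $\|h_j-f\|_I^2\le R$, then by Lemma 18(c) the loss of $h_i$ minus that of $h_j$ at a test observation has mean at least $H/2$ and variance at most $64M^2H$. By Chebyshev's inequality, $i$ then beats $j$ with probability at most $256M^2/(bH)\le\delta$. Overall, $i$ beats any given $j\ne i$ with probability at most $2\delta$.

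Different indices $j$ use different training blocks and different test blocks, so these events are conditionally independent. To be selected, $i$ must beat at least $B/4-1\ge B/8$ other indices. This has probability at most $2^B(2\delta)^{B/8}=e^{-2B}$. By a union bound over $i$, the selected fit has squared error at most $256R/\delta$, except with probability $Be^{-2B}\le e^{-B}$. ∎

**Proposition 16.** *There is $c_2=c_2(a,q)$ such that, with probability at least $1-e^{-t}$, every $\mathcal T\in\mathfrak T_J$ has a labelling $\omega_{\mathcal T}$ with*

$$\ell(\omega_{\mathcal T})+|\omega_{\mathcal T}|\le c_2\big(n\mathcal E(\mathcal T)/M^2+\#\mathcal T+t\big).$$

*Proof.* Give each cell the smallest label $B_I$ satisfying (11), and label 8 if $\rho(I)=0$. Such a label exists because the largest label exceeds $n$.

Conditionally on memberships in $\Lambda(\mathcal T)$, the labels of its cells are independent. If $B_I=B\ge16$, then (11) fails for $B/2$, which has probability at most $e^{-B/2}$. So the conditional mean of $e^{B_I/4}$ is at most $e^2+\sum_{B\ge16}e^{-B/4}\le8$. By Lemma 10,

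$$\mathbb E\exp\Big(\frac14\sum_{I\in\Lambda(\mathcal T)}(B_I+W_I)\Big)\le16^{a\#\mathcal T}.$$

By Lemma 9, with probability at least $1-e^{-t}$, every $\mathcal T\in\mathfrak T_J$ has $\sum_I(B_I+W_I)\le20a\,\#\mathcal T+4t$. This bounds $|\omega_{\mathcal T}|$.

The left side of (11) never exceeds $4M^2$, so it is at most $c_1z_I+\min\{4M^2,c_1M^2B_I/n_I\}$. By (5),

$$n\rho(I)\,\|g_{I,B_I}-f\|_I^2\le c_1n\rho(I)z_I+2c_1M^2B_I+8M^2W_I.$$

Summing over the outer leaves bounds $\ell(\omega_{\mathcal T})$. ∎

## B Auxiliary results

We use the following case of the matrix Chernoff inequality [19, Theorem 1.1].

**Proposition 17.** *Let $H_1,\dots,H_m$ be independent positive semidefinite $q\times q$ random matrices with mean $\mathrm{Id}$ and norm at most $R$. The smallest eigenvalue of $\sum_iH_i$ is at most $m/2$ with probability at most $qe^{-m/(8R)}$.*

The remaining facts are standard, and we include their short proofs.

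**Lemma 18.**

*(a) Independent variables $U_i\in[0,1]$ satisfy $\mathbb Ee^{\sum_iU_i}\le e^{2\sum_i\mathbb EU_i}$.*

*(b) Let $\xi\in\mathbb R^n$ have independent centered coordinates, each in an interval of length $2M$. If $\Pi$ is an orthogonal projection of rank $k$, then $\mathbb E\exp\big(n\|\Pi\xi\|_n^2/(4M^2)\big)\le2^{k/2}$.*

*(c) Assume (3), let $|g|,|g'|\le M$, and put $D=(Y-g(X))^2-(Y-g'(X))^2$. Then*

$$\mathbb ED=\|g-f\|^2-\|g'-f\|^2,\qquad\mathbb ED^2\le32M^2\big(\|g-f\|^2+\|g'-f\|^2\big).$$

*The same holds conditionally on $X\in I$, with the norm $\|\cdot\|_I$.*

*Proof.* Part (a) follows from $e^u\le1+2u$ on $[0,1]$.

For (b), let $Z$ be an independent standard Gaussian vector. With Euclidean norms, Hoeffding's lemma gives

$$\mathbb Ee^{|\Pi\xi|^2/(4M^2)}=\mathbb Ee^{\langle\Pi Z,\xi\rangle/(\sqrt2M)}\le\mathbb Ee^{|\Pi Z|^2/4}=2^{k/2}.$$

For (c), write $D=(g'-g)(X)\,\big(2Y-g(X)-g'(X)\big)$. Taking conditional expectations gives the mean. The second factor has conditional second moment at most $16M^2$, so $\mathbb ED^2\le16M^2\|g-g'\|^2$, and the bound follows. ∎

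## References

[1] J.-Y. Audibert and O. Catoni. Robust linear least squares regression. *Ann. Statist.*, 39, 2011.

[2] P. Binev, A. Cohen, W. Dahmen, R. DeVore and V. Temlyakov. Universal algorithms for learning theory. Part I: piecewise constant functions. *J. Mach. Learn. Res.*, 6:1297–1321, 2005.

[3] P. Binev, A. Cohen, W. Dahmen and R. DeVore. Universal algorithms for learning theory. Part II: piecewise polynomial functions. *Constr. Approx.*, 26:127–152, 2007.

[4] P. Binev, A. Cohen, W. Dahmen and R. DeVore. Universal piecewise polynomial estimators for machine learning. In *Curve and Surface Design: Avignon 2006*. Nashboro Press, 2007.

[5] L. Breiman, J. Friedman, R. Olshen and C. Stone. *Classification and Regression Trees*. Wadsworth, 1984.

[6] E. Cecini, E. De Vito and L. Rosasco. Multi-scale vector quantization with reconstruction trees. arXiv:1907.03875.

[7] S. Chatterjee and S. Goswami. Adaptive estimation of multivariate piecewise polynomials and bounded variation functions by optimal decision trees. arXiv:1911.11562.

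[8] A. Cohen, M. Davenport and D. Leviatan. On the stability and accuracy of least squares approximations. *Found. Comput. Math.*, 13, 2013.

[9] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. In *ITCS*, 2015.

[10] D. Donoho. CART and best-ortho-basis: a connection. *Ann. Statist.*, 25, 1997.

[11] L. Györfi, M. Kohler, A. Krzyżak and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

[12] D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *J. Mach. Learn. Res.*, 17, 2016.

[13] M. Kohler. Nonparametric estimation of piecewise smooth regression functions. *Statist. Probab. Lett.*, 43, 1999.

[14] W. Liao, M. Maggioni and S. Vigogna. Multiscale regression on unknown manifolds. arXiv:2101.05119.

[15] G. Lugosi and S. Mendelson. Risk minimization by median-of-means tournaments. *J. Eur. Math. Soc.*, 22, 2020.

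[16] J. Mourtada, T. Vaškevičius and N. Zhivotovskiy. Distribution-free robust linear regression. *Math. Stat. Learn.*, 4, 2021.

[17] M. Sart. Estimation of the transition density of a Markov chain. *Ann. Inst. Henri Poincaré Probab. Stat.*, 50, 2014.

[18] C. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 10, 1982.

[19] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.
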